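\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\allowdisplaybreaks[2]

\begin{document}
\title{Calculation Amount of Finite-Length Bounds for I.I.D. Sources: Algorithms and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-finite length analysis replaces expensive finite-length bounds by cheap approximations with vanishing error. We study how accurate a cheap approximation can be. We treat the hypothesis testing entropy and the dependence testing bound for $n$ i.i.d. samples from rational distributions on $k$ letters. When the log-likelihood ratio is bounded and the error probability is bounded away from $0$ and $1$, we calculate both with error $2^{-b}$ in time $\min\{2^b,(k+b+\log n)^{O(k)}\}$, up to a polynomial in $b$ and the binary input length. We then prove two lower bounds under the randomized exponential time hypothesis, with the alphabet and the error probability as parts of the input. Error $n^{-\gamma}$ requires time $n^{\Omega(\gamma)}$, and the exponent $O(k)$ cannot be reduced to $o(k/\log k)$. Also, the exact optimal size of a fixed-length source code requires time $n^{\Omega(k/\log k)}$, so the exponent in the method of types is optimal up to a factor $O(\log k)$.
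\end{abstract}

\section{Introduction}
Many finite-length bounds are functions of the distribution of a sum of $n$ independent log-likelihood ratios \cite{PPV}. The simplest example is the minimum size $N^\varepsilon(P^n)$ of a fixed-length code with error probability $\varepsilon$ for an i.i.d. source on $k$ letters. We can find it by sorting all types, but their number grows as $n^{k-1}$. Because of this cost, Hayashi \cite{H} proposed semi-finite length analysis. It asks for expansions of upper and lower bounds up to the constant term, with a remainder $O(1/\sqrt n)$. Such a formula can be evaluated in time polynomial in $k$ and $\log n$.

The constant term for hypothesis testing goes back to Strassen \cite{Strassen}, and was developed further in \cite{Moulin,YKE}. Explicit non-asymptotic estimates are given in \cite{KV,LK}. For discrete variables, however, the error of the Edgeworth expansion depends on arithmetic properties of their values \cite{Bobkov}. It is therefore natural to allow an arbitrary algorithm in place of a formula, and to ask the following.
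\begin{description}
\item[Q1] Can error $O(1/\sqrt n)$ be guaranteed in time polynomial in $k$ and $\log n$, uniformly over well-behaved sources?
\item[Q2] On a fixed alphabet, what accuracy is possible in time polynomial in $\log n$?
\item[Q3] Does the exact value really cost about as much as listing the types?
\end{description}

In this paper, we answer these questions for the hypothesis testing entropy $D_h^\varepsilon$ and the dependence testing (DT) quantity $D_{DT}^\varepsilon$, from which most of the bounds in \cite{H} are built. The distributions are rational. In this introduction, the log-likelihood ratio is bounded, $\varepsilon$ stays away from $0$ and $1$, and polynomial factors in the input length and the number $b$ of required bits are omitted.

We give two deterministic algorithms with error $2^{-b}$. Their running times are $2^b$ and $(k+b+\log n)^{O(k)}$. The second one answers Q2: on a fixed alphabet, every polynomial accuracy $n^{-\gamma}$ costs only $(\log n)^{O(1)}$, without any lattice or Diophantine condition. It sums over a few sparse sublattices of the set of types.

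Our main results are two lower bounds, in which the alphabet and $\varepsilon$ are parts of the input. First, error $n^{-\gamma}$ is NP-hard for every $\gamma>0$, even when the variance is bounded below. So the answer to Q1 is negative unless $\mathrm P=\mathrm{NP}$. Under the randomized exponential time hypothesis (ETH), this accuracy costs $n^{\Omega(\gamma)}$. Second, under the same hypothesis, the exact value $N^\varepsilon(P^n)$ costs $n^{\Omega(k/\log k)}$, even if a factor $2^{\mathrm{poly}(k)}$ is free. This answers Q3 up to a factor $O(\log k)$ in the exponent, and shows that our second algorithm is optimal in the same sense. The proof stores a Boolean computation in the binary digits of a type, and reads its result from the power of $2$ that divides a number of sequences.

The closest computational results concern products of possibly different distributions. There are approximation schemes for counting knapsack solutions \cite{SVV}, for variational distance \cite{FLL}, and for composition in differential privacy \cite{MV}. Their running times are polynomial in $n$, rather than in $\log n$. Numerical composition methods \cite{GLW,GKKM} discretize the bulk of the distribution of the sum, whose width is of order $\sqrt n$ in our setting. The polylogarithmic time in \cite{GKKM} concerns mechanisms scaled so that the composed privacy loss stays small. Exact calculation is \#P-hard for non-identical factors \cite{MV,BGMMPV}, where the input has a separate parameter for every sample. These hardness results do not determine the dependence on $k$ for identical factors.

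The sections are arranged as follows. Section \ref{S2} fixes notations. Section \ref{S3} states the results for hypothesis testing, and Section \ref{S4} those for source coding. Section \ref{S5} lists consequences for other tasks. Section \ref{S6} reduces the calculation to that of a single function. Sections \ref{S7} and \ref{S8} give the algorithms, and Section \ref{S9} proves the lower bounds. Section \ref{S10} summarizes the results and the remaining gaps.

\section{Preliminaries}\label{S2}
\subsection{Notations}
Logarithms are natural, and $\Phi$ is the standard Gaussian distribution function. An \emph{instance} is a tuple $(P,Q,n,\varepsilon)$. Here $P=(p_1,\dots,p_k)$ is a probability distribution, $Q=(q_1,\dots,q_k)$ is a measure, $k\ge2$, and $0<\varepsilon<1$. All $p_j$, $q_j$, and $\varepsilon$ are positive rationals. The counting measure is denoted by $I$.

All numbers, including $n$, are written in binary, and $L$ is the total length of the instance. Time is measured in bit operations. To calculate a number \emph{with $b$ bits} means to output a rational within $2^{-b}$ of it. Elementary functions and logarithms of factorials can be evaluated in time polynomial in the lengths of the argument and of the output \cite{BZ}. In our algorithms, polynomially many guard bits make the rounding errors smaller than the stated errors.

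We put $x_j:=\log(p_j/q_j)$. Let $X_1,\dots,X_n$ be independent variables taking the value $x_j$ with probability $p_j$. We write $V$ for their common variance, and define
\begin{align}
S:=\sum_{i=1}^nX_i,\quad \sigma:=\sqrt{1+nV},\quad
R:=1+\max_jx_j-\min_jx_j,\quad
\Lambda:=\frac{e^R}{\min\{\varepsilon,1-\varepsilon\}}.
\end{align}
The number $\Lambda$ does not depend on $n$, and $R=O(L)$.

\subsection{Information quantities}
For tests $T$ with values in $[0,1]$, we define
\begin{align}
\beta_\varepsilon:=\min\{\E_{Q^n}[T]\mid \E_{P^n}[1-T]\le\varepsilon\},\qquad
D_h^\varepsilon(P^n\|Q^n):=-\log\beta_\varepsilon .
\end{align}
With $g(u):=\min\{1,e^{-u}\}$, we also define
\begin{align}
G(m):=\sum_{a^n}\min\{P^n(a^n),e^mQ^n(a^n)\}=\E[g(S-m)].
\end{align}
The function $G$ is $1$-Lipschitz, and increases strictly until it reaches $1$. Its right derivative satisfies
\begin{align}
G'(m)=\E[e^{m-S};S>m]=G(m)-\PP\{S\le m\}.\label{der}
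\end{align}
The Neyman--Pearson lemma gives
\begin{align}
G(m)=\min_{0\le\varepsilon\le1}(\varepsilon+e^m\beta_\varepsilon),\qquad
\beta_\varepsilon=\max_m e^{-m}(G(m)-\varepsilon),\label{dual}
\end{align}
and the minimum is attained at $\varepsilon=\PP\{S\le m\}$. The DT quantity, in the form used in \cite[Section X-B]{H}, is
\begin{align}
D_{DT}^\varepsilon(P^n\|Q^n):=G^{-1}(\varepsilon).
\end{align}
We write $D_*^\varepsilon$ for either $D_h^\varepsilon$ or $D_{DT}^\varepsilon$. Multiplying $Q$ by a constant $c$ subtracts $n\log c$ from both, so the normalization of $Q$ does not affect their calculation.

\subsection{Complexity assumption}
We always use ETH in its randomized form. It states that, for some $c>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{cN})$.

\begin{proposition}[\cite{IPZ,CIKP}]\label{ETH}
Under ETH, there is $c_0>0$ such that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{c_0M})$. This holds even for formulas promised to have at most one satisfying assignment.
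\hfill$\square$\end{proposition}

The paper \cite{CIKP} shows this with the number of variables in place of $M$. The sparsification lemma \cite{IPZ} then gives the above form, because it writes the solution set as a union of solution sets and so preserves the promise.

\section{Hypothesis Testing}\label{S3}
\subsection{Direct part}
\begin{theorem}\label{T1}
A deterministic algorithm calculates $D_*^\varepsilon(P^n\|Q^n)$ with $b$ bits in time
$2^b\Lambda^3(L+b)^{O(1)}$.
\hfill$\square$\end{theorem}

\begin{theorem}\label{T2}
A deterministic algorithm calculates $D_*^\varepsilon(P^n\|Q^n)$ with $b$ bits in time
$(k+b+\log(n\Lambda))^{O(k)}L^{O(1)}$.
\hfill$\square$\end{theorem}

All implied constants in these theorems are absolute. They are proved in Sections \ref{S7} and \ref{S8}, respectively.

\begin{remark}
Theorem \ref{T1} starts from the inversion formula of Davies \cite{Davies}. Characteristic functions are also used for privacy accounting in \cite{ZDW}. The additional step here is to locate the few frequencies that matter. Theorem \ref{T2} uses lattice reduction, as does the evaluation of Riemann theta functions \cite{DHBHS}. It is an analogue, for multinomial weights, of Barvinok's polynomial-time counting of lattice points in fixed dimension \cite{Barvinok}, although it does not use his algorithm.
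\end{remark}

\subsection{Converse part}
For the rest of the paper, we fix an arbitrary non-empty open interval $\mathcal I$ whose closure lies in $(0,1)$. We call an instance \emph{regular} when
\begin{align}
\varepsilon\in\mathcal I,\qquad R\le2,\qquad V\ge1/10 .
\end{align}
On regular instances, $\Lambda$ and each normalized central moment of $X_1$ are uniformly bounded.

\begin{theorem}\label{T3}
For every $\gamma>0$, calculating $D_*^\varepsilon(P^n\|Q^n)$ with error at most $n^{-\gamma}$ on regular instances is NP-hard under polynomial-time Turing reductions. Under ETH, there is $c>0$, independent of $\gamma$, such that it cannot be done in time $n^{c\gamma}L^{O(1)}$.
\hfill$\square$\end{theorem}

The proof is in Subsection \ref{S9B}. Theorem \ref{T1} achieves this accuracy in time $n^\gamma L^{O(1)}$. Hence, under ETH, its factor $2^b$ is optimal up to a constant in the exponent. The case $\gamma=1/2$ is the accuracy requested in \cite{H}.

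\section{Fixed-Length Source Coding}\label{S4}
The optimal code size is
\begin{align}
N^\varepsilon(P^n):=\min\{|\Omega|\mid P^n(\Omega)\ge1-\varepsilon\}
=\big\lceil e^{-D_h^\varepsilon(P^n\|I^n)}\big\rceil .\label{size}
\end{align}
The method of types gives it exactly in time $(n+1)^{k-1}(nL)^{O(1)}$.

\begin{theorem}\label{T4}
Assume ETH. On regular instances with $Q=I$, consider either the calculation of $D_*^\varepsilon(P^n\|I^n)$ with $b$ bits, or the exact calculation of $N^\varepsilon(P^n)$. In the latter case, put $b=0$.
\begin{enumerate}
\item For every $a\ge1$, there is $c>0$ such that the task cannot be done in time
\begin{align}
2^{k^a}(n+b)^{ck/\log k}L^{O(1)}.\label{excl}
\end{align}
\item For every $d\ge1$, there is $A>0$ such that the task cannot be done in time $O((n+b+L)^d)$, even when $k\le A\log\log n$.
\end{enumerate}
\hfill$\square$\end{theorem}

The proof is in Subsection \ref{S9C}. Its instances satisfy $k+b\le n^{O(1)}$. Hence, under ETH, the exponent $O(k)$ in Theorem \ref{T2} cannot be replaced by $o(k/\log k)$.

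\begin{remark}
Whether some type satisfies given linear constraints can be decided in time $k^{O(k)}$ times a polynomial in the input length \cite{Kannan}. This is within \eqref{excl} for $a=2$. So Theorem \ref{T4} cannot be explained by the hardness of integer programming. Our proof uses the sizes of the type classes. Expressing bitwise operations through the parity of binomial coefficients is an idea from the theory of Diophantine representations \cite{JM}. The loss of $\log k$ comes from routing, as in the lower bound of Marx for constraint satisfaction \cite{Marx} and its proof by Bene\v{s} networks \cite{CDNW}.
\end{remark}

\section{Other Tasks}\label{S5}
Letters of zero $P$-probability can be deleted without changing $D_*^\varepsilon$. After this deletion, the following bounds in \cite{H} have the form $\pm D_*^\varepsilon$ for an i.i.d. pair: both bounds for source coding with side information (Proposition 4), both bounds for conditional additive channels (Theorems 6--8), and the converse bound for degraded conditional additive wire-tap channels (Theorem 11). The converse bound for secure random number generation is
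\begin{align}
H_{\min}^\varepsilon(P_{AE}^n|P_E^n)
=\min\big\{n\log|\mathcal A|,\ -D_{DT}^{1-\varepsilon}(P_{AE}^n\|(I\times P_E)^n)\big\},
\end{align}
because $\sum(P_{AE}^n-e^{-m}P_E^n)^+=1-G(-m)$. Finally, by \eqref{size}, $\log N^\varepsilon(P^n)$ differs from $-D_h^\varepsilon(P^n\|I^n)$ by at most $1/\beta_\varepsilon\le(\max_jp_j)^n/(1-\varepsilon)$. Theorem \ref{T2} thus gives the following.

\begin{corollary}
Fix rational distributions on finite alphabets, rational error parameters, and $\gamma>0$. Each bound listed in this section, as well as $\log N^\varepsilon(P^n)$, can be calculated with error $O(n^{-\gamma})$ in time $(\log n)^{O(1)}$.
\hfill$\square$\end{corollary}

This corollary evaluates the bounds. It does not narrow the gaps between the upper and lower bounds.

\section{Slope Estimate and Search}\label{S6}
To invert $G$, we need a lower bound on its slope that is uniform in the source.

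\begin{lemma}\label{L1}
If $0<\alpha\le G(m)\le1-\alpha$, then $G'(m)\ge\alpha^2e^{-3R}/(14\sigma)$.
\hfill$\square$\end{lemma}

\begin{IEEEproof}
We may assume $e^{3R}G'(m)<\alpha/2$, since otherwise the claim is immediate. By \eqref{der},
\begin{align}
\PP\{m<S\le m+3R\}\le e^{3R}G'(m),\label{win}
\end{align}
and both $\PP\{S\le m\}$ and $\PP\{S>m+3R\}$ are at least $\alpha/2$. In particular, $V>0$.

Put $f(u):=\min\{R,(u-m-R)^+\}$. Let $S'$ be obtained from $S$ by replacing $X_1$ with an independent copy $X_1'$. We can have $f(S)\ne f(S')$ only when $S-X_1+[\min_jx_j,\max_jx_j]$ meets $(m+R,m+2R)$. This event is independent of $(X_1,X_1')$, and it implies the event in \eqref{win}. Since $f$ is $1$-Lipschitz,
\begin{align}
\mathrm{Cov}(S,f(S))=\frac n2\E[(X_1-X_1')(f(S)-f(S'))]\le nVe^{3R}G'(m).\label{covu}
\end{align}
Let $\tilde S$ be an independent copy of $S$. Since $f$ is non-decreasing,
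\begin{align}
\mathrm{Cov}(S,f(S))&\ge R\,\E[S-\tilde S;\ S>m+3R,\ \tilde S\le m]\nonumber\\
&\ge\frac{R\alpha^2}4\big(\E(S-m-3R)^++3R+\E(m-S)^+\big)\ge\frac{R\alpha^2}4\E|S-m|.\label{covl}
\end{align}
The variable $W:=S-\E S$ satisfies $\E W^4\le3(nV)^2+nVR^2\le3R^2\sigma^2nV$. H\"older's inequality gives
\begin{align}
\E|S-m|\ge\frac12\E|W|\ge\frac{(\E W^2)^{3/2}}{2(\E W^4)^{1/2}}\ge\frac{nV}{2\sqrt3R\sigma}.
\end{align}
Combining this with \eqref{covu} and \eqref{covl}, and using $8\sqrt3<14$, we obtain the claim.
\end{IEEEproof}

\begin{lemma}\label{L2}
Let $F$ be convex on a compact interval of length $l$, and let $0<\xi\le1/10$. If $F$ is $H$-Lipschitz and can be evaluated with error $\xi$, then $O(\log(2+Hl/\xi))$ evaluations give $\min F$ with error $O(\xi)$. If instead $F>0$, and $\log F$ is $H$-Lipschitz and can be evaluated with error $\xi$, the same holds for $\log\min F$.
\hfill$\square$\end{lemma}

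\begin{IEEEproof}
We evaluate at the two trisection points, discard the outer third next to the larger reported value, and repeat. We return the smallest value ever reported. If a minimizer is never discarded, the Lipschitz condition gives the claim. Otherwise, consider the step where it is discarded. Let $v_2$ be the trisection point next to it and $v_1$ the other one. Convexity gives $\min F\ge F(v_2)-(F(v_1)-F(v_2))^+$. This is at least $F(v_2)-2\xi$ in the first case, and at least $(2-e^{2\xi})F(v_2)$ in the second.
\end{IEEEproof}

\begin{lemma}\label{L3}
Put $\theta:=\Lambda^{-3}/(56\sigma)$. There is an absolute $c>0$ such that $D_*^\varepsilon$ can be calculated with $b$ bits in time $(L+b)^{O(1)}$, given access to values of $G$ with error $c2^{-b}\theta$. Moreover, $G'(D_{DT}^\varepsilon)\ge\theta$, and $0\le\frac d{d\varepsilon}D_h^\varepsilon\le e/\theta$ wherever this derivative exists.
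\hfill$\square$\end{lemma}

\begin{IEEEproof}
Let $m_0:=D_{DT}^\varepsilon$. Lemma \ref{L1} with $\alpha=\frac12\min\{\varepsilon,1-\varepsilon\}$ gives $G'\ge\theta$ wherever $|G-\varepsilon|\le\alpha$. Since $\theta\le\alpha$,
\begin{align}
|G(m)-\varepsilon|\ge\theta\min\{1,|m-m_0|\}.\label{sep}
\end{align}
Thus bisection on $[n\min_jx_j+\log\varepsilon,\ n\max_jx_j]$ gives $m_0$ with $b$ bits.

Taking $m=m_0+1$ in \eqref{dual} and \eqref{sep}, we have $e^{m_0}\beta_\varepsilon\ge\theta/e$. We calculate some $\hat m\in[m_0-1,m_0]$. The function
\begin{align}
v\big(G(\hat m-\log v)-\varepsilon\big)=\E\min\{v,e^{\hat m-S}\}-\varepsilon v
\end{align}
is concave and $1$-Lipschitz on $[0,1]$. Its maximum is $e^{\hat m}\beta_\varepsilon\ge\theta/e^2$. Lemma \ref{L2} gives this maximum with relative error $O(c2^{-b})$, and hence gives $D_h^\varepsilon$ with $b$ bits.

Finally, a maximizer $m_*$ in \eqref{dual} satisfies $m_*\ge m_0$, and $-e^{-m_*}$ is a subgradient of $\beta_\varepsilon$. So the derivative of $D_h^\varepsilon$ equals $e^{-m_*}/\beta_\varepsilon\le e/\theta$.
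\end{IEEEproof}

\section{Proof of Theorem \ref{T1}}\label{S7}
By Lemma \ref{L3}, it suffices to calculate $G(m)$ with error $O(\delta/\sigma)$ in time $\delta^{-1}(L+\log(1/\delta))^{O(1)}$, for $0<\delta<1$. We put
\begin{align}
B:=\lceil8\log(4R\sigma/\delta)\rceil,\qquad h:=\frac1{2BR\sigma},\qquad \phi(t):=\E e^{itX_1}.
\end{align}
Then $e^{-B}/h\le\delta/\sigma$. Bernstein's inequality gives $\PP\{|S-\E S|>3BR\sigma\}\le2e^{-B}$. If $|m-\E S|\ge4BR\sigma$, the value $G(m)$ is therefore within $3e^{-B}$ of $0$ or $1$, according to the sign of $m-\E S$. So we may assume $|m-\E S|\le5BR\sigma$.

Let $Y$ be an independent exponential variable of mean $1$, and put $T:=S-Y-m$. Then $G(m)=\PP\{T<0\}$ and $\PP\{|T|\ge2\pi/h\}\le3e^{-B}$. Let $\mathcal T:=\{h/2,3h/2,\dots\}$. The series $\frac h\pi\sum_{t\in\mathcal T}\sin(tT)/t$ converges boundedly to $\frac12\mathrm{sgn}\sin(hT/2)$. Taking expectations, we obtain
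\begin{align}
G(m)=\frac12-\frac h\pi\sum_{t\in\mathcal T}\mathrm{Im}\frac{\phi(t)^ne^{-itm}}{t(1+it)}+O(e^{-B}).\label{inv}
\end{align}

We show that few terms matter. Define
\begin{align}
\rho(t):=\sqrt{n(1-|\phi(t)|^2)}=\Big(2n\,\E\sin^2\frac{t(X_1-X_1')}2\Big)^{1/2}.
\end{align}
We have $|\phi(t)|^n\le e^{-\rho(t)^2/2}$, $\rho(t\pm t')\le\rho(t)+\rho(t')$, and $\rho(t)\le\sigma|t|$. In particular, $\rho$ is $\sigma$-Lipschitz. Also, $\rho(t)\ge\sqrt{nV}|t|/2$ for $|t|\le1/R$. Hence, for every interval $\mathcal J$ of length $1/R$ and every $r\ge1$,
\begin{align}
\mathrm{diam}\{t\in\mathcal J\mid\rho(t)\le r\}\le\min\Big\{1,\frac{4r}{\sqrt{nV}}\Big\}\le\frac{6r}\sigma.\label{diam}
\end{align}
This set contains at most $7r/(h\sigma)$ points of $\mathcal T$. Therefore
\begin{align}
h\sum_{t\in\mathcal T\cap\mathcal J}|\phi(t)|^n\le\frac7\sigma\sum_{r=1}^\infty re^{-(r-1)^2/2}=O(1/\sigma).
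\end{align}
Summing over consecutive intervals, we see that the terms of \eqref{inv} with $t>R/\delta$ contribute $O(\delta/\sigma)$ in absolute value. The terms with $\rho(t)>\sqrt{2B}$ contribute at most $e^{-B}h\sum_{t\in\mathcal T}t^{-2}=O(\delta/\sigma)$. So it suffices to sum over any subset of $\mathcal T$ that contains all remaining points.

To find such a subset, we cover $[0,R/\delta]$ by $\lceil R^2/\delta\rceil$ intervals of length $1/R$, and halve each of them repeatedly until the length is at most $h$. At the midpoint of a piece of length $l$, we evaluate $\rho$ with error $1$. We discard the piece if the result exceeds $\sqrt{2B}+\sigma l+1$. By the Lipschitz property, no required point is discarded. By \eqref{diam} and $l\ge h/2$, at most
\begin{align}
1+\frac{6(\sqrt{2B}+\sigma l+2)}{\sigma l}=O(B^{3/2}R)
\end{align}
pieces of each initial interval survive at each level. There are $O(B)$ levels. Each remaining term of \eqref{inv} is evaluated in polynomial time by repeated squaring. This proves Theorem \ref{T1}.

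\section{Proof of Theorem \ref{T2}}\label{S8}
Given $0<\zeta\le1/2$, we now put $B:=\lceil8k\log(4nR/\zeta)\rceil$. We shall calculate $G(m)$ with error $O(\zeta)$ in time $B^{O(k)}L^{O(1)}$. This proves the theorem, because the accuracy needed in Lemma \ref{L3} gives $B=O(k(b+\log(n\Lambda)))$.

Since $g$ is $1$-Lipschitz, we may replace $m$ by a rational within $\zeta$, and each $x_j$ by a rational within $\zeta/n$, keeping the probabilities $p_j$. We order the letters so that $p_k\ge1/k$. A type is the vector $\nu\in\bZ^{k-1}$ of the counts of the first $k-1$ letters. We denote its probability by $\varpi(\nu)$, which is zero for impossible counts. With $y_j:=x_j-x_k$, we have $S=S(\nu)=nx_k+\langle y,\nu\rangle$.

\subsection{Decomposition into scales}
Let $Z$ be standard Gaussian, and let $\varphi_s$ be the density of $sZ$. For $s\in\{2^i\mid i\in\bZ\}$, define
\begin{align}
\mu_s:=\tfrac12\min\{s,1\}^2,\qquad g_s(u):=\E g(u+\mu_s+sZ),\qquad f_s:=g_s-g_{2s}.
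\end{align}

\begin{lemma}\label{L4}
We have $|f_s|\le1$, and $f_s=F_s*\varphi_s$ with $\|F_s\|_1\le3s$. Also, $|f_s(u)|\le2e^{-B}$ for $|u|\ge2Bs$.
\hfill$\square$\end{lemma}

\begin{IEEEproof}
We take $F_s(u):=g(u+\mu_s)-\E g(u+\mu_{2s}+\sqrt3sZ)$. Since $g$ has total variation $1$, we have $\|F_s\|_1\le\E|\mu_{2s}-\mu_s+\sqrt3sZ|\le3s$.

Let $r\in\{s,2s\}$, and note that $B\ge8$. For $u\le-2Bs$, we have $0\le1-g_r(u)\le\PP\{Z>B-1/2\}\le e^{-B}$. Next, let $u\ge2Bs$. If $s\ge1$, then $0\le g_r(u)\le e^{-B}+\PP\{Z<-B/2\}\le2e^{-B}$. If $s\le1/2$, then $\mu_r=r^2/2$ and $\E e^{-u-\mu_r-rZ}=e^{-u}$. Exponential tilting gives
\begin{align}
0\le e^{-u}-g_r(u)\le e^{-u}\PP\{u-r^2/2+rZ<0\}\le e^{-B}.
\end{align}
In each case, the claim follows by subtraction.
\end{IEEEproof}

We choose powers of two $s_-\in(\zeta/2,\zeta]$ and $s_+\in[nR/\zeta,2nR/\zeta)$. Then $|g-g_{s_-}|\le2\zeta$. The function $g_{s_+}$ is $(1/s_+)$-Lipschitz, and $|S-nx_k|\le nR$. Telescoping gives
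\begin{align}
G(m)=g_{s_+}(nx_k-m)+\sum_{s_-\le s<s_+}\E f_s(S-m)+O(\zeta).\label{tel}
\end{align}
The sum has at most $B$ terms. The functions $g_s$ have closed forms in terms of $\exp$ and $\Phi$, and can be evaluated in polynomial time.

\subsection{A sparse lattice of types}
We fix $s$, and equip $\bZ^{k-1}$ with the Euclidean norm
\begin{align}
\|\nu\|^2:=\sum_{j<k}\frac{\nu_j^2}{\lambda_j^2}+\frac{\langle y,\nu\rangle^2}{s^2},\qquad\lambda_j:=\lceil\sqrt{np_j}\,\rceil .
\end{align}

\begin{proposition}[\cite{Kannan,LLS}]\label{HKZ}
Given a rational lattice of rank less than $k$, a Korkin--Zolotarev basis $(e_j)$ can be found in time $k^{O(k)}$ times a polynomial in the input length. Its Gram--Schmidt vectors $e_j^*$ satisfy $\prod_j(\|e_j\|/\|e_j^*\|)\le k^{O(k)}$.
\hfill$\square$\end{proposition}

We take such a basis, and put
\begin{align}
N_j:=\max\Big\{1,\Big\lfloor\frac1{B\|e_j\|}\Big\rfloor\Big\},\qquad
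\Gamma:=\bigoplus_j\bZ N_je_j,\qquad N_\Gamma:=\prod_jN_j .
\end{align}
We always have $N_j\|e_j\|\ge1/(2B)$, and $N_j\|e_j\|\le1/B$ when $N_j>1$. Since $\|e_j\|\ge1/n$, the index $N_\Gamma$ is at most $n^k\le e^{B/8}$. The next lemma shows that the types in $\Gamma$ suffice.

\begin{lemma}\label{L5}
We have
\begin{align}
\Big|\E f_s(S-m)-N_\Gamma\sum_{\nu\in\Gamma}\varpi(\nu)f_s(S(\nu)-m)\Big|\le e^{-B}.\label{sub}
\end{align}
\hfill$\square$\end{lemma}

\begin{IEEEproof}
The indicator of $\Gamma$, multiplied by $N_\Gamma$, is the sum of the $N_\Gamma$ characters $\nu\mapsto e^{2\pi i\langle\omega,\nu\rangle}$ that are trivial on $\Gamma$. The constant character gives $\E f_s(S-m)$. Fix another one. There is $j_0$ with $\langle\omega,e_{j_0}\rangle\notin\bZ$, and then $N_{j_0}>1$.

For real $t$, write $\omega+ty=z+\xi$ with $z\in\bZ^{k-1}$ and $|\xi_j|\le1/2$. The number $\langle\xi-ty,N_{j_0}e_{j_0}\rangle=\langle\omega-z,N_{j_0}e_{j_0}\rangle$ is a non-zero integer. Since $\|N_{j_0}e_{j_0}\|\le1/B$, the Cauchy--Schwarz inequality gives
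\begin{align}
\sum_j\lambda_j^2\xi_j^2+s^2t^2\ge B^2.\label{far}
\end{align}
Using $1-\cos2\pi\xi_j\ge8\xi_j^2$, $p_k\ge1/k$, and $np_j\ge\lambda_j^2/2-1$, we have
\begin{align}
\big|\E e^{2\pi i\langle\omega+ty,\nu\rangle}\big|
=\Big|p_k+\sum_{j<k}p_je^{2\pi i\xi_j}\Big|^n
\le\exp\Big(-\frac8k\sum_jnp_j\xi_j^2\Big)
\le\exp\Big(2-\frac4k\sum_j\lambda_j^2\xi_j^2\Big).
\end{align}
By Lemma \ref{L4}, the Fourier transform of $f_s$ is bounded by $3se^{-2\pi^2s^2t^2}$. Fourier inversion and \eqref{far} now give
\begin{align}
\big|\E[e^{2\pi i\langle\omega,\nu\rangle}f_s(S-m)]\big|
\le3s\,e^{2-4B^2/k}\int_{-\infty}^\infty e^{-\pi s^2t^2}dt=3e^{2-4B^2/k}.
\end{align}
Since $B\ge8k$, summing over at most $e^{B/8}$ characters proves \eqref{sub}.
\end{IEEEproof}

We restrict the sum in \eqref{sub} to the ellipsoid
\begin{align}
\sum_{j<k}\frac{(\nu_j-np_j)^2}{\lambda_j^2}+\frac{(S(\nu)-m)^2}{s^2}\le9kB^2.\label{ell}
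\end{align}
Outside it, either $|S(\nu)-m|>3Bs$, or $|\nu_j-np_j|>3B\lambda_j$ for some $j$. By Lemma \ref{L4} and Bernstein's inequality, this restriction causes an error of at most $2kN_\Gamma e^{-B}$. The total error over all scales in \eqref{tel} is $O(kBe^{-7B/8})=O(\zeta)$.

The set \eqref{ell} is empty or a ball of radius at most $3B\sqrt k$ in our norm. We enumerate the points of $\Gamma$ in it by choosing their coefficients from the last to the first. When the later coefficients are fixed, the $j$th one has at most
\begin{align}
1+\frac{6B\sqrt k}{N_j\|e_j^*\|}\le13B^2\sqrt k\,\frac{\|e_j\|}{\|e_j^*\|}
\end{align}
possible values. By Proposition \ref{HKZ}, the product of these numbers is $B^{O(k)}$. Each $\varpi(\nu)$ is evaluated in polynomial time through logarithms of factorials. This proves Theorem \ref{T2}.

\section{Proof of Theorems \ref{T3} and \ref{T4}}\label{S9}
\subsection{Embedding a linear equation}
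We attach a small perturbation to the binary source $P_0:=(1/3,2/3)$. Let $K\ge64$, $t$, and $a_j$ be integers with $|t|,|a_j|\le\sqrt K/2$. Let a rational distribution $P_1$ and a rational measure $Q_1$ satisfy
\begin{align}
\frac{P_1(j)}{Q_1(j)}=\kappa\Big(1+\frac{a_j}K\Big)
\end{align}
for some $\kappa>0$. We put $P:=P_0\times P_1$ and $Q:=I\times Q_1$. Then $R\le1+\log2+\log(17/15)<2$ and $V\ge\frac29(\log2)^2>\frac1{10}$. So the instance is regular for $\varepsilon\in\mathcal I$.

We call a sequence $v=(v_1,\dots,v_n)$ of letters of $P_1$ \emph{good} when $\sum_i|a_{v_i}|\le\sqrt K/2$. We define
\begin{align}
\eta:=P_1^n\{v\text{ is not good}\},\qquad
\Xi:=\kappa^nQ_1^n\Big\{v\text{ is good and }\sum_ia_{v_i}=t\Big\}.
\end{align}

\begin{lemma}\label{L6}
Suppose that $n$, $b$, and $1/\eta$ exceed a constant depending only on $\mathcal I$. Given access to $D_*^\varepsilon(P^n\|Q^n)$ with $b$ bits for $\varepsilon\in\mathcal I$, we can calculate $\Xi$ with error $O(K2^{-b}+\eta)$. The implied constant depends only on $\mathcal I$. The time, including the writing of the queries, is polynomial in $b$ and the binary length of the above data.
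\hfill$\square$\end{lemma}

\begin{IEEEproof}
Let $J$ be the number of occurrences of the more probable letter of $P_0$. It is binomial, and the likelihood ratio is
\begin{align}
e^S=3^{-n}2^J\kappa^n\Pi(v),\qquad\Pi(v):=\prod_i(1+a_{v_i}/K).
\end{align}
For good $v$, the inequality $e^x-1-x\le x^2$ on $[0,1]$ gives
\begin{align}
\Big|K(\Pi(v)-1)-\sum_ia_{v_i}\Big|\le\frac14,\qquad\frac78\le\Pi(v)\le\frac98.\label{lin}
\end{align}
Fix a rational $z$ with $\Phi(z)\in\mathcal I$. We choose an integer $J_0=2n/3+z\sqrt{2n}/3+O(1)$, and put
\begin{align}
\tau:=3^{-n}2^{J_0}\kappa^n,\qquad m(u):=\log\big(\tau(1+(t+u)/K)\big)\quad(|u|\le1).
\end{align}
Then $e^{m(u)}/\tau\in[7/8,9/8]$. Both $\PP\{J=J_0\}$ and $\max_j\PP\{J=j\}$ are $\Theta(n^{-1/2})$.

\emph{Step 1: $\Xi$ from four values of $G$.}
Write $e^S=\tau(1+(t+U)/K)$. The definition of $G$ gives
\begin{align}
2K\big[G(m(-\tfrac14))-G(m(-\tfrac34))-G(m(\tfrac34))+G(m(\tfrac14))\big]=\tau\,\E_{Q^n}[\chi(U)],\label{four}
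\end{align}
where $\chi$ equals $1$ on $[-1/4,1/4]$, vanishes outside $(-3/4,3/4)$, and is linear in between. For good $v$, \eqref{lin} shows that $\chi(U)$ is the indicator of $\{J=J_0,\ \sum_ia_{v_i}=t\}$. So the good sequences contribute exactly $\PP\{J=J_0\}\,\Xi$ to \eqref{four}. For any other $v$, at most one value of $J$ gives $\chi(U)\ne0$, and there $\tau Q^n\le\frac87P^n$. These sequences contribute $O(\eta/\sqrt n)$. Thus it suffices to calculate the four values of $G$ with error $O(2^{-b}/\sqrt n)$.

\emph{Step 2: $G$ from $D_{DT}^\varepsilon$.}
Given $v$, the variable $S$ lies in an arithmetic progression with difference $\log2$. By \eqref{der},
\begin{align}
\sup_mG'(m)\le2\max_j\PP\{J=j\}=O(n^{-1/2}).\label{flat}
\end{align}
By \eqref{lin}, $\PP\{J<J_0\}-\eta\le\PP\{S\le m(u)\}\le\PP\{J\le J_0\}+\eta$. The central limit theorem, \eqref{der}, and \eqref{flat} show that $G(m(u))$ lies in a fixed closed interval $\mathcal I'\subset\mathcal I$ around $\Phi(z)$. We bisect $\mathcal I'$, comparing $D_{DT}^\varepsilon$ with $m(u)$. If both are known with error $O(2^{-b})$, then \eqref{flat} shows that a comparison can be wrong only when $|\varepsilon-G(m(u))|=O(2^{-b}/\sqrt n)$. So $O(b+\log n)$ steps give the required accuracy.

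\emph{Step 3: $D_{DT}^\varepsilon$ from $D_h^\varepsilon$.}
Let $\varepsilon\in\mathcal I'$ and $m_0:=D_{DT}^\varepsilon$. By \eqref{der} and \eqref{dual},
\begin{align}
e^{-m_0}=\min_{x\ge1/\varepsilon}x\beta_{\varepsilon-1/x},
\end{align}
and the minimum is attained at $x=1/G'(m_0)$. By Lemma \ref{L3} and \eqref{flat}, this point lies in $[c\sqrt n,C\sqrt n]$ for fixed $c,C>0$. On this interval, $\varepsilon-1/x\in\mathcal I$ for large $n$. By \eqref{dual}, the function $x\beta_{\varepsilon-1/x}$ is a maximum of affine functions of $x$. By Lemma \ref{L3}, its logarithm is $O(1)$-Lipschitz there. Lemma \ref{L2} gives $m_0$ with error $O(2^{-b})$.
\end{IEEEproof}

In the following reductions, we start from a 3-CNF formula with $M$ clauses in which every variable occurs. By repeating literals and clauses, we assume that each clause has three literals and that $M$ is a large power of two.

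\subsection{Proof of Theorem \ref{T3}}\label{S9B}
We first recall a standard encoding of the formula by one equation in non-negative integers. For each variable, we introduce unknowns $u,\bar u$ for its two literals, with $u+\bar u=1$. For each clause $l_1\vee l_2\vee l_3$, we introduce four new unknowns and the equations
\begin{align}
\bar l_1+u_1+u_2=1,\qquad u_2+l_2+u_3=1,\qquad u_3+u_4+\bar l_3=1 .
\end{align}
They are solvable exactly when the clause is true. This gives a system $H\nu=\mathbf1$, where $H$ is a $0$-$1$ matrix with $d=O(M)$ rows and $r=\Theta(M)$ non-zero columns. We number the rows from $0$, and put
\begin{align}
a_j:=\sum_{i=0}^{d-1}H_{ij}(4^d+2^i),\qquad t:=d4^d+2^d-1.
\end{align}
Suppose that $\sum_ja_j\nu_j=t$ with non-negative integers $\nu_j$. Then $\sum_i(H\nu)_i\le d$, so that $\sum_i(H\nu)_i2^i<4^d$. Hence $\sum_i(H\nu)_i=d$ and $\sum_i(H\nu)_i2^i=2^d-1$. The only expression of $2^d-1$ as a sum of $d$ powers of two is its binary expansion. So the single equation is equivalent to $H\nu=\mathbf1$, and all its solutions are $0$-$1$ vectors.

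We add a letter $0$ with $a_0:=0$. For $n\ge2r$, we define
\begin{align}
P_1(0):=1-\frac rn,\quad P_1(j):=\frac1n\ \ (1\le j\le r),\quad
Q_1(j):=\frac{P_1(j)}{1+a_j/K},\quad
K:=4\cdot256^r\Big(t+\sum_ja_j\Big)^2 .
\end{align}
Here $\kappa=1$. Since $\E\sum_ia_{v_i}=\sum_ja_j$, Markov's inequality gives $\eta\le16^{-r}$.

If the formula is unsatisfiable, then $\Xi=0$. Otherwise, take a solution with $l\le r$ ones. The sequences in which these $l$ letters occur once, and all other entries are $0$, are good. Their $P_1^n$-probability is
\begin{align}
\frac{n(n-1)\cdots(n-l+1)}{n^l}\Big(1-\frac rn\Big)^{n-l}\ge2^{-r}4^{-r}.
\end{align}
By \eqref{lin}, $\Xi\ge8^{-r}/2$.

We can choose $b=C_1M$, with an absolute integer $C_1$, so that $K2^{-b}\le16^{-r}$. For large $M$, Lemma \ref{L6} then distinguishes the two cases. This choice of $b$ does not depend on $n$. We may therefore take $n:=2^{\lceil b/\gamma\rceil}$, so that $n^{-\gamma}\le2^{-b}$. For fixed $\gamma$, the reduction takes time $M^{O(1)}$, which proves NP-hardness. An algorithm with time $n^{c\gamma}L^{O(1)}$ would decide satisfiability in time $2^{cC_1M}M^{O(1)}$. For $c<c_0/C_1$, this contradicts Proposition \ref{ETH}.

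\subsection{Proof of Theorem \ref{T4}}\label{S9C}
In the previous reduction, the count of each letter carries one bit. Now we let it carry $w$ bits, where $w\le M$ is a power of two.

A \emph{block system} is a system of integer linear equations in non-negative integers $\nu_1,\dots,\nu_r$ with the following structure. The unknowns are partitioned into $q$ blocks, and the system includes, for each block, the equation stating that its sum is $2^w-1$. Thus every solution is a type of length $n:=q(2^w-1)$. A solution is \emph{clean} when, within each block, no two unknowns have a digit $1$ in the same binary position. Cleanness is not a linear condition, but the sizes of the type classes detect it. Let $s_2(\cdot)$ denote the binary digit sum.

\begin{lemma}\label{L7}
Let $\mathcal C$ be the number of sequences in $\{1,\dots,r\}^n$ whose type solves a given block system. Then $2^{s_2(n)-qw}\mathcal C$ is an integer, and it has the same parity as the number of clean solutions.
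\hfill$\square$\end{lemma}

\begin{IEEEproof}
By Legendre's formula, the exponent of $2$ in $l!$ is $l-s_2(l)$. Hence the exponent of $2$ in the size $n!/\prod_j\nu_j!$ of a type class is $\sum_js_2(\nu_j)-s_2(n)$. We have $s_2(u+v)\le s_2(u)+s_2(v)$, with equality exactly when $u$ and $v$ have no common digit $1$. So the digit sums in each block add up to at least $w$, and equality holds in all blocks exactly for clean solutions. After multiplication by $2^{s_2(n)-qw}$, a clean solution therefore contributes an odd integer, and every other solution contributes an even integer.
\end{IEEEproof}

\begin{lemma}\label{L8}
From the formula, we can construct in polynomial time a block system whose clean solutions correspond bijectively to its satisfying assignments. It has $r=O((M/w)\log M)$ unknowns and $O(r)$ equations. Its blocks have size at most $4$, and its coefficients and constant terms have absolute value at most $2^w$.
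\hfill$\square$\end{lemma}

\begin{IEEEproof}
We represent a $w$-bit word by the first unknown of a block $(u,\bar u)$. Such a block is always clean. Fixing a word to a constant and equating two words are linear conditions. So is a shift by $l<w$ positions that loses no digit $1$, which is the equation $v=2^lu$ or $2^lv=u$.

For a bitwise operation on words $u,v$, we add a block $(\nu_{00},\nu_{01},\nu_{10},\nu_{11})$ and the equations
\begin{align}
u=\nu_{10}+\nu_{11},\qquad v=\nu_{01}+\nu_{11}.
\end{align}
Given $u$ and $v$, exactly one clean choice satisfies them: $\nu_{ij}$ marks the positions where $u$ has digit $i$ and $v$ has digit $j$. Every bitwise Boolean function of $u,v$ is then a sum of some of these four unknowns, and we equate this sum to a new word. Thus each operation costs $O(1)$ unknowns and equations, and the input words determine all other unknowns of a clean solution.

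It remains to verify the formula with $O((M/w)\log M)$ such operations. The input is an array $(y_i)$ of $4M$ bits, divided into four parts of length $M$ and stored in $4M/w$ words. For $l=1,2,3$, the $l$th part holds the proposed values of the variables in the $l$th positions of the clauses. The fourth part is fixed to zero. We check all clauses by flipping the negated positions with constant masks, taking the bitwise OR of the first three parts, and equating every resulting word to $2^w-1$. This takes $O(M/w)$ operations.

Let $\psi$ be a permutation of the $4M$ positions that cyclically permutes the occurrences of each variable and fixes the fourth part. The proposed values are consistent exactly when the array is invariant under $\psi$. The Bene\v{s} network \cite{Benes} writes $\psi$, in polynomial time, as a product of $2\log_2(4M)-1$ layers. Each layer has a fixed power of two $l$, and exchanges some of the pairs $\{i,i\oplus l\}$, where $\oplus$ is bitwise addition.

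If $l\ge w$, the array $(y_{i\oplus l})$ is a rearrangement of whole words. If $l<w$, we split each word by a constant mask into the positions with $i\oplus l=i+l$ and those with $i\oplus l=i-l$. We shift these two words by $l$ in opposite directions, which loses no digit $1$, and take their OR. Finally, constant masks select $y_i$ or $y_{i\oplus l}$ at each position. So each layer takes $O(M/w)$ operations. We equate the output of the last layer to the input array, which completes the system.
\end{IEEEproof}

Write the system of Lemma \ref{L8} as $H\nu=f$. For every type $\nu$ of length $n$, each entry of $H\nu-f$ has absolute value less than $Y:=2^w(n+2)$. Hence, for such types, the system is equivalent to $\sum_ja_j\nu_j=t$, where
\begin{align}
a_j:=\sum_iY^iH_{ij},\qquad t:=\sum_iY^if_i .
\end{align}
We apply Lemma \ref{L6} with
\begin{align}
K:=64\big(1+|t|+n\max_j|a_j|\big)^2,\qquad Z:=\sum_j(K+a_j),\qquad
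P_1(j):=\frac{K+a_j}Z,\qquad Q_1:=I .
\end{align}
Then $Q=I$ and $k=2r$. Every sequence is good, so $\eta=0$ and $\Xi=\kappa^n\mathcal C$, where $\kappa=K/Z\ge1/(2r)$. Since $r\le4n$ and $\log K=O(r\log n)$, an accuracy of $b=O(n\log n)$ bits determines the integer $\mathcal C$. By Lemmas \ref{L7} and \ref{L8}, we obtain the parity of the number of satisfying assignments. This decides satisfiability under the promise in Proposition \ref{ETH}. The reduction takes time $n^{O(1)}M^{O(1)}$, and its queries have $b,L\le n^{O(1)}$, with absolute exponents.

The same holds when we only have access to the exact values $N^\varepsilon(P^n)$. Let $\varepsilon_l$ be the probability of the complement of the $l$ most probable sequences. It is a multiple of $(3Z)^{-n}$, and $N^\varepsilon(P^n)\le l$ holds exactly when $\varepsilon\ge\varepsilon_l$. Given $\varepsilon$, we obtain $l=N^\varepsilon(P^n)$. The numbers $\varepsilon_l\le\varepsilon<\varepsilon_{l-1}$ lie within $(2/3)^n$ of $\varepsilon$, and bisection finds them exactly with $O(n\log Z)$ queries. Linear interpolation between $(\varepsilon_l,l)$ and $(\varepsilon_{l-1},l-1)$ gives $\beta_\varepsilon$. If Lemma \ref{L6} is applied with a slightly smaller interval, all these queries stay in $\mathcal I$.

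To prove the first statement, we choose $w$ within a factor $2$ of $M^{1-1/(2a)}$. Then
\begin{align}
k=O(M^{1/(2a)}\log M),\qquad k^a=o(M),\qquad\log n=O(w)=o(M),\qquad
\frac{k\log n}{\log k}=O(aM).
\end{align}
An algorithm with time \eqref{excl} would decide satisfiability under the promise in time $2^{O(caM)+o(M)}$. For small $c$, this contradicts Proposition \ref{ETH}.

To prove the second statement, we choose $w=M/A'$ with a fixed power of two $A'$. Then $n=2^{M/A'+o(M)}$ and $k=O(A'\log M)=O(A'\log\log n)$. An algorithm with time $O((n+b+L)^d)$ would decide satisfiability under the promise in time $2^{O(dM/A')+o(M)}$. For large $A'$, this again contradicts Proposition \ref{ETH}. This proves Theorem \ref{T4}.

\section{Conclusions}\label{S10}
\begin{table}[h]
\caption{Calculation amount on regular instances.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Task & Achievable time & Impossible under ETH\\ \hline
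$D_*^\varepsilon$ with error $n^{-\gamma}$ & $n^\gamma$ (Theorem \ref{T1}) & $n^{c\gamma}$ for some $c>0$ (Theorem \ref{T3})\\ \hline
$D_*^\varepsilon$ with $b$ bits & $(k+b+\log n)^{O(k)}$ (Theorem \ref{T2}) & $(n+b)^{o(k/\log k)}$ (Theorem \ref{T4})\\ \hline
$N^\varepsilon(P^n)$ exactly & $n^{O(k)}$ (method of types) & $n^{o(k/\log k)}$ (Theorem \ref{T4})\\ \hline
\end{tabular}

\vspace{1ex}
Factors $L^{O(1)}$ are omitted.
\end{table}

Table \ref{tab} compares our upper and lower bounds. For a fixed rational source, the accuracy sought in semi-finite length analysis can be improved to any power of $1/n$ in time polynomial in $\log n$. Under ETH, no power of $1/n$ can be guaranteed in polynomial time uniformly in the alphabet, and exact calculation costs nearly as much as the method of types.

Several gaps remain. The constant $c$ in Theorem \ref{T3} is not determined, and the exponents in Theorems \ref{T2} and \ref{T4} differ by a factor $\log k$. Theorem \ref{T4} uses alphabets that grow at least as $\log\log n$, so it says nothing about a single fixed alphabet. Finally, our reductions vary $\varepsilon$ within an arbitrarily short interval. We have not proved the lower bounds for a single fixed value of $\varepsilon$.

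\end{document}
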